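# Limits of Suboptimal Utility Maximization Under General File Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lan, Lin, Chiang, and Lee showed that, with exponential file sizes, a rate allocation that attains a given fraction of the optimal utility stabilizes a corresponding fraction of the rate region. We ask how far this guarantee extends to other file sizes, assuming Poisson arrivals, equal sharing within each class, and bounded information delay. Consider the objectives $\sum_i w_ix_i^a\phi_i^b/b$ with $a>0$ and $b\le1$, where $x_i$ and $\phi_i$ are the population and rate of class $i$. All of them carry the guarantee for exponential files. We prove that it holds for all finite-mean file-size distributions if and only if $a+b\le1$, so the α-fair utilities lie exactly on the boundary. For MaxWeight ($b=1$), the guaranteed region shrinks by exactly the factor $1+a$ in the worst case over networks and distributions, even without gap or delay. In particular, for every load above one half there is a single-hop network in which classical MaxWeight diverges with positive probability from some initial state.

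**Index Terms**—File-size distribution, flow-level stability, MaxWeight, network utility maximization, utility gap.

## I. INTRODUCTION

Network utility maximization [2], [3] is the standard model of bandwidth sharing. With Poisson arrivals and exponential file sizes, an exact α-fair allocation keeps the number of flows stable throughout the interior of the rate region [4]. Practical algorithms only approximate that allocation. Lan, Lin, Chiang, and Lee [1] showed that the utility value alone can then certify stability. A relative utility gap of at most η guarantees a fraction $(1-\eta)^{1/|1-\alpha|}$ of the rate region, even under bounded information delay. Lin and Shroff [5] had given a related guarantee for imperfect scheduling.

There are two natural directions in which to strengthen this result.

- File sizes are seldom exponential. A guarantee is more useful if it is *insensitive*, meaning that it holds for every distribution with the given mean.
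- The proof in [1] uses the utility gap only through a linearized inequality. Many other objectives yield the same inequality, including the MaxWeight objective [10], so the guarantee might seem to have little to do with utilities.

We show that the first extension is possible, and we find exactly where it becomes incompatible with the second. Our test family consists of the objectives $\sum_i w_ix_i^a\phi_i^b/b$, which are of the type studied by Walton [11] for packet switches. It contains α-fairness ($a=\alpha$, $b=1-\alpha$) and MaxWeight ($b=1$). Let $\kappa(a,b)$ be the fraction of the region guaranteed for exponential files that remains guaranteed for all finite-mean distributions. In the model of Section II, we prove the following.

| Objective | Surviving fraction |
|---|---|
| $a+b\le1$, including α-fairness | $\kappa=1$ |
| $a+b>1$ | $1/(1+a)\le\kappa<1$ |
| $b=1$ (MaxWeight) | $\kappa=1/(1+a)$ |

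Earlier work on general file sizes has concentrated on exact optimizers. Massoulié [6] proved stability of proportional fairness for phase-type sizes. Bramson [7] treated weighted max-min fairness for sizes with more than two moments. Paganini *et al.* [8] and Fu and Williams [9] proved fluid stability of α-fair sharing for general sizes. The α-fair arguments use the first-order optimality conditions at the allocated rates, which a bound on the utility gap does not supply. We use instead a sample-path comparison with infinite-server queues, which is valid for every service process.

MaxWeight is known to lose stability in multihop networks [12], and over fading channels when each transient flow has its own queue [13]. Our example is single-hop, has a fixed set of classes and a fixed rate region, and becomes stable when its files are made exponential. Its instability therefore comes from the file-size distribution.

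Section II defines the model. Section III gives the stability guarantees, and Section IV gives the examples that limit them. All proofs are in the Appendix.

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$th unit vector, $|x|=\sum_ix_i$, and $z^+=\max(z,0)$. The relation $\psi\succ\rho$ means strict inequality in every component.

## II. OBJECTIVES AND GAP

There are $N$ classes with independent inputs. Class-$i$ flows arrive as a Poisson process of rate $\lambda_i>0$. Their file sizes are positive, i.i.d., and independent of the arrival times, with finite mean $1/\mu_i$. The traffic intensity is $\rho_i=\lambda_i/\mu_i$. An *initial state* is a finite set of flows with given residual sizes. Let $x_i(t)$ be the number of class-$i$ flows. It is right-continuous, and we put $x(t)=x(0)$ for $t<0$.

The rate region $\mathcal R\subset\mathbb R_+^N$ is compact, convex, and coordinate-convex, with nonempty interior. Put
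$$\check{\mathcal R}=\{\rho\succ0:\ \psi\succ\rho\text{ for some }\psi\in\mathcal R\}.$$
A policy selects $\phi(t)\in\mathcal R$, and each class-$i$ flow is served at rate $\phi_i(t)/x_i(t)$. Rate given to an empty class is lost. The observed state is $\hat x_i(t)=x_i(t-\tau_i(t))$, where $0\le\tau_i(t)\le\Omega$ for a constant Ω. Both $\phi(t)$ and $\tau(t)$ may depend measurably on $t$ and on the arrivals and departures up to time $t$.

As in [1], we use stability in the mean. The network is *stable* if, from every initial state,
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\sum_i f(x_i(t))\,dt<\infty \tag{1}$$
for some nondecreasing unbounded $f\ge0$. It *diverges* if, from some initial state, $\liminf_{t\to\infty}|x(t)|/t>0$ with positive probability. By Fatou's lemma, a divergent network is not stable.

An objective has the form $F(x,\phi)=\sum_iH_i(x_i,\phi_i)$, with $H_i(0,\cdot)=0$. We consider two families, each with scale functions $g_i$.

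*Utility objectives* have $H_i(x,\phi)=xU_i(\phi/x)$, where $U_i$ is twice differentiable on $(0,\infty)$ and satisfies:

a) $U_i$ is concave and $U_i'>0$;

b) $U_i'(z)\to\infty$ as $z\to0$;

c) $zU_i''(z)/U_i'(z)\ge-s$ for a constant $s$.

We set $g_i(c)=U_i'(1/c)$, and define $g_i(0)$ and $U_i(0)\ge-\infty$ by limits. Then $g_i$ is continuous, nondecreasing, and unbounded. Integrating c) gives
$$g_i(kc)\le k^sg_i(c),\qquad k\ge1. \tag{2}$$

*Power objectives* have parameters $a>0$, $b\le1$, and weights $w_i>0$:
$$H_i(x,\phi)=w_ix^ah_b(\phi),\qquad h_b(\phi)=\begin{cases}\phi^b/b,&b\ne0,\\ \log\phi,&b=0.\end{cases} \tag{3}$$
Here $g_i(c)=c^a$. When $a+b=1$, this is the weighted α-fair objective with $\alpha=a$, up to a term that does not depend on φ.

*Definition 1:* Let $0<\gamma\le1$. A policy is *γ-efficient* for $F$ if at all times
$$F(\hat x,\phi)\ge\max_{\psi\in\gamma\mathcal R}F(\hat x,\psi)-e(\hat x), \tag{4}$$
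where $e:\mathbb Z_+^N\to[0,\infty]$ satisfies $e(x)/\sum_ig_i(x_i)\to0$ as $|x|\to\infty$.

This definition expresses the gap in units of capacity. For a power objective, let $F^*$ be the maximum over $\mathcal R$, and let $\Delta=F^*-F$. If $b\neq0$, then $|F^*|$ has the order of $\sum_i\hat x_i^a$, and the maximum over $\gamma\mathcal R$ is $\gamma^bF^*$. The gap condition of [1], namely $\Delta\le(\eta+o(1))|F^*|$, is therefore γ-efficiency with
$$\gamma=(1-\eta)^{1/b}\quad(b>0),\qquad\gamma=(1+\eta)^{1/b}\quad(b<0). \tag{5}$$
For $b=0$, the condition $\Delta\le(\eta+o(1))\sum_iw_i\hat x_i^a$ gives $\gamma=e^{-\eta}$.

*Remark 1:* For logarithmic utility, the gap cannot be measured against the optimal utility, which has order $|x|\log|x|$. Halving the rate of a single link costs only $x\log2$, yet it halves the stability region.

## III. FILE SIZES AND STABILITY

### A. Sufficient Condition for an Insensitive Guarantee

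**Theorem 1:** Let $F$ be a utility objective, or a power objective with $a+b\le1$. For all finite-mean file-size distributions, every γ-efficient policy is stable at every $\rho\in\gamma\check{\mathcal R}$. More precisely, from every initial state,
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\sum_ig_i(x_i(t))\,dt<\infty. \tag{6}$$

The factor γ cannot be increased, because a policy that maximizes $F$ over $\gamma\mathcal R$ is γ-efficient. By (5), Theorem 1 removes the exponential assumption from both stability theorems of [1] for α-fair utilities with $\alpha\neq1$.

The proof writes a concave utility as a mixture of the functions $\min(z,1/c)$. Under such a function, a flow of size $B$ that stays for time $W$ earns at most $\min(B,W/c)$. We can thus charge all its earnings to the first $cB$ time units after its arrival. Whatever the policy, the number of flows in that initial period is Poisson with mean at most $c\rho$.

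### B. Lower Bound for Every Power Objective

**Theorem 2:** Let $F$ be any power objective. Every γ-efficient policy satisfies (6):

i) at every $\rho\in\gamma\check{\mathcal R}$, if file sizes are exponential;

ii) at every $\rho\in\frac{\gamma}{1+a}\check{\mathcal R}$, for arbitrary finite-mean file sizes.

Part i) is essentially the argument of [1], and we include it as the benchmark. We can now define the quantity in the Introduction.

*Definition 2:* The number $\kappa(a,b)$ is the supremum of all $\kappa\le1$ such that every γ-efficient policy for (3) is stable at every $\rho\in\kappa\gamma\check{\mathcal R}$. This must hold for all $N$, $\mathcal R$, $w$, γ, Ω, and all finite-mean file-size distributions.

Theorems 1 and 2 give $\kappa(a,b)=1$ for $a+b\le1$, and $\kappa(a,b)\ge1/(1+a)$ in all cases.

## IV. LIMITS OF THE GUARANTEE

In every example of this section, the weights, arrival rates, and file sizes all equal one, and there is no information delay. Thus $\rho=\mathbf 1$.

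### A. Failure Beyond α-Fairness

**Theorem 3:** Let $a>0$, $b\le1$, and $a+b>1$.

i) For every $\gamma\in(0,1)$, there are a rate region with $\mathbf 1\in\gamma\check{\mathcal R}$ and a time-varying γ-efficient policy under which the network diverges. Hence $\kappa(a,b)<1$.

ii) If $0<b<1$, then $\kappa(a,b)\le c_b/(1+a)$, where $c_b=b^{-1}(1-b)^{1-1/b}\le \mathrm e/b$.

Consequently, *the guarantee is insensitive if and only if $a+b\le1$.* For example, it holds for $\sum_ix_i\log\phi_i$. It fails for $\sum_ix_i^{1.01}\log\phi_i$, however small the permitted positive gap. Part ii) shows that for each fixed $b>0$, Theorem 2 has the correct order in $a$.

The policy in part i) lets each class fill at a constant per-flow rate and then drains it slowly. Compared with constant service at rate ρ, filling loses an amount of objective proportional to $1/(1+a+b)$. Draining gains the same multiple of $1/2$. These amounts cancel precisely for α-fairness. When $a+b>1$ there is a surplus, which can pay for a growing backlog. Staggering many classes makes that surplus available at every instant.

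### B. Exact Loss of MaxWeight

For $b=1$, instability needs neither a gap nor a time-varying policy.

**Theorem 4:** Let $a>0$ and $1<\beta<1+a$. There are $N$ and $M$ with the following property. Let $\mathcal R$ be the smallest rate region containing $\beta\mathbf 1,Me_1,\dots,Me_N$. Then the network diverges under every policy that selects, as a function of the current state $x$, a maximizer of $\sum_ix_i^a\phi_i$ over $\mathcal R$. Hence
$$\kappa(a,1)=\frac1{1+a}.$$

The load in this network is only a fraction $1/\beta$ of the feasible vector $\beta\mathbf 1$. Flows that arrive while their class is waiting later finish together, so a class keeps its weight until the end of its service period. The classes take turns, and their populations are spread almost uniformly between zero and the maximum $X$. Serving all classes has weight about $\beta NX^a/(1+a)$, whereas serving the longest has weight $MX^a$. With $M$ slightly below $N$, MaxWeight always serves the longest class, and its total rate $M$ is less than the total load $N$.

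*Remark 2:* MaxWeight satisfies $\sum_ix_i^a(\phi_i-\beta)\ge0$ in every state of this network. For $\alpha=a$, this is the linearized inequality [1, eq. (38)] on which the stability proofs of [1] rest. No argument based on that inequality alone can therefore prove Theorem 1.

### C. Numerical Examples

Condition (14) in the Appendix makes Theorem 4 explicit. Take $a=1$ and $r=0.02$ there.

- With $N=20$ and $\beta=1.2$, the condition reads approximately $19.31<19.80$. MaxWeight diverges at $5/6$ of capacity.
- With $N=200$ and $\beta=1.75$, it reads approximately $193.75<197.99$. MaxWeight diverges at $4/7$ of capacity.

Both networks are stable under MaxWeight if the files are exponential, by Theorem 2. Both are stable under proportional fairness with the original unit files, by Theorem 1.

## V. CONCLUDING REMARKS

With exponential files, a small gap in any power objective certifies stability. With general files, this remains true up to the α-fair utilities and no further, and passing to the linear objective costs exactly a factor $1+a$. We have not determined $\kappa(a,b)$ when $1-a<b<1$. For those parameters our examples use a positive gap, so the stability of exact maximizers is also left open.

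## APPENDIX: PROOFS

Throughout, $C$ denotes a finite constant that may change between occurrences and does not depend on $t$ or $T$. The constant Φ bounds every coordinate of $\mathcal R$.

### A. Useful Lemmas

These lemmas concern one class under an arbitrary policy, so we omit the class index. Let $t_j>0$ and $B_j$ be the arrival times and sizes. Order the flows by arrival, with the initial flows first. The *rank* of a flow is its position among the flows currently present. It never increases.

For $d\ge0$, the compensation formula for Poisson arrivals (the identity underlying [16]) gives
$$\mathbb E\sum_{t_j\le T}d(x(t_j-))=\lambda\,\mathbb E\int_0^Td(x(t))\,dt. \tag{7}$$
If the $j$th term is multiplied by $B_j$, the same identity holds with ρ in place of λ. On $[0,T]$, the population is at most $x(0)$ plus a Poisson variable, so all its moments are finite.

**Lemma 1:** For $c>0$, let $Y_c(t)=\#\{j:t_j\le t<t_j+cB_j\}$. Then $Y_c(t)$ is Poisson with mean at most $c\rho$. For every integer $m\ge x(0)$, on every sample path,
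$$\int_0^T\Big(1-\frac mx\Big)^+\min\Big(\phi,\frac xc\Big)dt\le\frac1c\int_0^T\min\big((x-m)^+,Y_c\big)\,dt,$$
where the left integrand is zero when $x=0$.

*Proof:* By Poisson marking, $Y_c(t)$ is Poisson with mean $\lambda\int_0^t\mathbb P(cB_1>u)\,du\le c\rho$.

Call a flow *counted* while it is present with rank above $m$. There are $(x-m)^+$ counted flows, and none is an initial flow. Since ranks never increase, the times in $[0,T]$ at which flow $j$ is counted form an interval starting at $t_j$, of some length $W_j\ge0$. The left-hand side equals
$$\sum_j\int_{t_j}^{t_j+W_j}\min\Big(\frac\phi x,\frac1c\Big)dt\le\frac1c\sum_j\min(cB_j,W_j).$$
The last sum is the time integral of the number of counted flows with $t<t_j+cB_j$. That number is at most both $(x-m)^+$ and $Y_c$. ∎

The next proof weights flows by rank, a device familiar from online scheduling [15].

**Lemma 2:** Let $a,\delta>0$. Put $\nu=1$ for exponential sizes and $\nu=1+a$ otherwise. Then
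$$\mathbb E\int_0^Tx^a\phi\,dt\le(\nu\rho+\delta)\,\mathbb E\int_0^Tx^a\,dt+C(1+T).$$

*Proof:* The sequence $q(k)=k^{1+a}-(k-1)^{1+a}$ is increasing. For $x\geq1$, the quantity $x^a\phi$ is the sum of $q(\text{rank})\,\phi/x$ over the flows present. Flow $j$ has rank at most $x(t_j-)+1$ and receives at most $B_j$ units of service. Hence
$$\int_0^Tx^a\phi\,dt\le C+\sum_{t_j\le T}B_j\,q(x(t_j-)+1),$$
where $C$ accounts for the initial flows. The general case follows from (7) and $q(n+1)\sim(1+a)n^a$.

For exponential sizes, let $x'$ count the noninitial flows. They depart with intensity $\mu\phi x'/x$. Each step of $x'$ from $n$ to $n-1$ matches a distinct earlier step from $n-1$ to $n$. Weighting these steps by $(n+x(0))^a$ gives
$$\mu\,\mathbb E\int_0^Tx^a\phi\,\frac{x'}x\,dt\le\lambda\,\mathbb E\int_0^T(x+1+x(0))^a\,dt.$$
For $x\ge1$, the rest of $x^a\phi$ is at most $\Phi x(0)x^{a-1}=o(x^a)$. ∎

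**Lemma 3:** Let $G\ge0$ be polynomially bounded. Suppose $|f(n+1,\phi)-f(n,\phi)|\le d(n)<\infty$ for all $n\geq0$ and $\phi\in[0,\Phi]$, where $d(n)=o(G(n))$. Then for every $\delta>0$,
$$\mathbb E\int_0^T|f(\hat x,\phi)-f(x,\phi)|\,dt\le\delta\,\mathbb E\int_0^TG(x)\,dt+C(1+T).$$

*Proof:* Put $\Lambda(n)=\sum_{k<n}d(k)$. The integrand is at most the variation of $\Lambda(x(\cdot))$ on $(t-\Omega,t]$. Its integral is therefore at most Ω times the variation on $[0,T]$. The upward variation is at most $\sum_{t_j\le T}d(x(t_j-))$, and the downward variation exceeds the upward one by at most $\Lambda(x(0))$. By (7), the left-hand side is at most
$$\Omega\Lambda(x(0))+2\Omega\lambda\,\mathbb E\int_0^Td(x)\,dt.$$
Finally, $2\Omega\lambda d\le\delta G+C$. ∎

### B. Proof of Theorem 1

Consider first a utility objective. Choose $\psi\in\gamma\mathcal R$ and $\epsilon>0$ with $\psi_i\ge\rho_i+3\epsilon$ for all $i$. Choose $\delta>0$ with $2\delta\Phi/\psi_i\le\epsilon/8$ for all $i$. In particular, $2\delta\le\epsilon$. Put $G_i(n)=g_i(n/\psi_i)$, which is within a constant factor of $g_i(n)$ by (2). The next three steps concern one class.

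**Decompose the utility.** Define
$$J_c(x,\phi)=\min(\phi,x/c)-\min(\psi,x/c).$$
For $x\ge1$, Tonelli's theorem gives
$$H(x,\phi)-H(x,\psi)=\int_\psi^\phi g(x/v)\,dv=g(0)(\phi-\psi)+\int_0^\infty J_c(x,\phi)\,dg(c),$$
where the value $-\infty$ is allowed at $\phi=0$.

Let $c_0=(x(0)+1)/\delta$ and $m_c=\lceil\delta c\rceil$. For $c\ge c_0$, we have $m_c\ge x(0)$ and $\delta c\le m_c\le2\delta c$. Define
$$K_c(x,\phi)=\Big(1-\frac{m_c}x\Big)^+J_c(x,\phi),\qquad K(x,\phi)=\int_{c_0}^\infty K_c(x,\phi)\,dg(c),$$
with $K_c(0,\phi)=0$. Since $|K_c|\le\Phi\,\mathbf 1_{\{c\le x/\delta\}}$, we have $|K|\le\Phi g(x/\delta)$. This also justifies the uses of Fubini's theorem below.

The difference $J_c-K_c=\min(1,m_c/x)J_c$ is nonpositive unless $x>c\psi$. In that case it is at most $2\delta\Phi/\psi\le\epsilon/8$. Hence, for all $x\ge0$,
$$H(x,\phi)-H(x,\psi)\le K(x,\phi)+\frac\epsilon8G(x)+\Phi g(c_0). \tag{8}$$

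**Bound the time average of $K$.** Write $x'=(x-m_c)^+$. Lemma 1 gives
$$\int_0^TK_c(x,\phi)\,dt\le\int_0^T\Big[\frac{\min(x',Y_c)}c-\min\Big(\frac{\psi x'}x,\frac{x'}c\Big)\Big]dt.$$
If $x\le c\psi$, the second minimum is $x'/c$, so the bracket is nonpositive. If $x>c\psi$, the second minimum is at least $\psi-2\delta\ge\rho+2\epsilon$. In both cases, the bracket is at most
$$(Y_c/c-\rho-\epsilon)^+-\epsilon\,\mathbf 1_{\{c<x/\psi\}}.$$
For any $\vartheta>0$, the first term has expectation at most
$$\frac1{\vartheta c}\exp\big(c[\rho(\mathrm e^\vartheta-1)-\vartheta(\rho+\epsilon)]\big).$$
For small ϑ, this decays exponentially in $c$. By (2), it is integrable against $dg$ on $[c_0,\infty)$. Integrating over $c$ yields
$$\mathbb E\int_0^TK(x,\phi)\,dt\le CT-\epsilon\,\mathbb E\int_0^TG(x)\,dt. \tag{9}$$

**Account for delay.** The increment $K_c(n+1,\phi)-K_c(n,\phi)$ vanishes for $n<m_c$. Otherwise its absolute value is at most $\Phi/m_c+1/c$. Thus, for any $c_1\ge c_0$,
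$$|K(n+1,\phi)-K(n,\phi)|\le\Big(1+\frac\Phi\delta\Big)\int_{c_0}^\infty\frac{\mathbf 1_{\{c\le n/\delta\}}}c\,dg(c)\le\Big(1+\frac\Phi\delta\Big)\Big(\frac{g(c_1)}{c_0}+\frac{g(n/\delta)}{c_1}\Big).$$
Here $c_1$ is arbitrary, $G(n)\to\infty$, and $g(n/\delta)\le(\psi/\delta)^sG(n)$. The increments are therefore $o(G(n))$, uniformly in φ. By (2), $G(n+1)-G(n)=o(G(n))$ as well. So Lemma 3 applies to $f=K+\frac\epsilon4G$.

**Prove stability.** By (4) and (8), $\sum_if_i(\hat x_i,\phi_i)\ge-C$ whenever $|\hat x|$ is large. Each $f_i$ is bounded on the finitely many remaining states, uniformly in φ, so the inequality holds at all times after enlarging $C$. Integrate it, apply Lemma 3 with tolerance $\epsilon/4$, and use (9):
$$-CT\le\Big(-\epsilon+\frac\epsilon4+\frac\epsilon4\Big)\mathbb E\int_0^T\sum_iG_i(x_i)\,dt+C(1+T).$$
This proves (6), and hence (1) with $f=\min_ig_i$.

**Power objectives.** The quantity $h_b(u)-h_b(1)=\int_1^uv^{b-1}dv$ is nondecreasing in $b$ for every $u\ge0$. For $b\le1-a$, it follows that
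$$h_b(\phi_i)-h_b(\psi_i)\le\psi_i^{a+b-1}\big[h_{1-a}(\phi_i)-h_{1-a}(\psi_i)\big].$$
Thus $F(x,\phi)-F(x,\psi)$ is at most the corresponding difference for the utilities $U_i=w_i\psi_i^{a+b-1}h_{1-a}$. The preceding proof used (4) only at the single vector ψ, so it applies to these utilities. ∎

### C. Proof of Theorem 2

Let $\nu=1$ in part i) and $\nu=1+a$ in part ii). Choose $\psi\in\gamma\mathcal R$ and $\epsilon>0$ with $\psi_i\ge\nu\rho_i+4\epsilon$, and put $v_i=w_i\psi_i^{b-1}$. By concavity,
$$F(x,\phi)-F(x,\psi)\le\sum_iv_ix_i^a(\phi_i-\psi_i).$$
Hence (4) gives $\sum_iv_i\hat x_i^a(\phi_i-\psi_i+\epsilon)\ge-C$ at all times. Apply Lemma 3 with $G(n)=n^a$ and then Lemma 2, each with tolerance ε. The result is
$$\epsilon\sum_iv_i\,\mathbb E\int_0^Tx_i^a\,dt\le C(1+T).\qquad∎$$

### D. Proof of Theorem 3

This proof and the next use a cycle that repeats on a growing scale, as in the classical instability examples for multiclass networks [14]. Let $A_i(t)$ count the class-$i$ arrivals in $(0,t]$. In both proofs, we serve flows by an auxiliary rule until a large time $t_0$, and regard $t_0$ as the time origin. The state at $t_0$ is finite and independent of later arrivals. If linear growth has positive probability from this random state, then by Fubini's theorem it has positive probability from some fixed state.

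The next lemma turns a periodic profile into a counterexample. In it, ξ represents the cumulative service per flow, and $z$ is the reciprocal of the per-flow rate.

**Lemma 4:** Let $z$ be $L$-periodic, piecewise continuous, and bounded away from zero and infinity. Put $y(\xi)=\int_{\xi-1}^\xi z$ and $u=y/z$. Suppose that $\beta>1$ and
$$\int_0^Lz\,y^a\,[h_b(u)-h_b(\beta)]\,d\xi>0. \tag{10}$$
For every $\Gamma>\sup u$, there are $N$ and a $(\beta/\Gamma)$-efficient policy on $\mathcal R=[0,\Gamma]^N$ under which the network diverges. In particular, $\kappa(a,b)\le1/\beta$.

*Proof:* Note that (10) forces $\sup u>\beta$, so $\beta/\Gamma<1$.

For $Q>1$, replace $z(\xi)$ by $Q^{\lfloor\xi/L\rfloor}z(\xi)$, and redefine $y$ and $u$ accordingly. The function $\mathcal T(\xi)=\int_{-\infty}^\xi z$ maps $\mathbb R$ onto $(0,\infty)$. Shifting ξ by $L$ multiplies $z$, $y$, and $\mathcal T$ by $Q$, and leaves $u$ unchanged.

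As $Q\downarrow1$, the new $z,y,u$ converge uniformly on $[0,L]$ to the original ones, while $\mathcal T(\xi)/\mathcal T(0)\in[1,Q]$ there. We may therefore fix $Q$ so that $\sup u<\Gamma$ and
$$\int_0^Lz\,y^a\,[h_b(u)-h_b(\beta)]\,\mathcal T^{-1-a}\,d\xi>0. \tag{11}$$

Let $S=\mathcal T^{-1}$, and define
$$P(\log t)=\big(y(S(t))/t\big)^a\,\big[h_b(u(S(t)))-h_b(\beta)\big].$$
The function $P$ is bounded, piecewise continuous, and periodic with period $\log Q$. Its integral over one period is (11). Its equally spaced Riemann sums converge uniformly in their starting point. Hence, for large $N$,
$$\sum_{i=1}^NP\big(v+\tfrac iN\log Q\big)\ge1\quad\text{for all }v. \tag{12}$$

Put $S_i(t)=S(Q^{i/N}t)$, and serve every class-$i$ flow at rate $S_i'(t)=Q^{i/N}/z(S_i(t))$. Define
$$y_i(t)=Q^{-i/N}y(S_i(t)),\qquad u_i(t)=u(S_i(t))=y_i(t)S_i'(t).$$
The class-$i$ flows present at time $t$ are exactly those that arrived in $(t-y_i(t),t]$. Both $y_i(t)/t$ and $u_i(t)$ stay in a compact subset of $(0,\infty)$. By the strong law of large numbers, $x_i(t)/y_i(t)\to1$ almost surely.

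The resulting allocation is $\phi_i=u_ix_i/y_i$. By (12), it satisfies
$$F(x,\phi)-F(x,\beta\mathbf 1)=\sum_iy_i^a[h_b(u_i)-h_b(\beta)]+o(t^a)\ge t^a+o(t^a).$$
Choose $t_0$ so that, with probability at least $1/2$,
$$\phi(t)\in\mathcal R\quad\text{and}\quad F(x(t),\phi(t))\ge F(x(t),\beta\mathbf 1) \tag{13}$$
for all $t\ge t_0$.

From time $t_0$, let the policy use $\phi_i=x_iS_i'(t)$ whenever this vector satisfies (13), and $\Gamma\mathbf 1$ otherwise. Since $(\beta/\Gamma)\mathcal R=[0,\beta]^N$, the policy is $(\beta/\Gamma)$-efficient with $e=0$. With probability at least $1/2$, it never takes the second option, and every $x_i(t)$ grows linearly. ∎

**Proof of part i).** Take $z(\xi)=\mathrm e^{-\delta\xi}$ on $[0,L)$, extended periodically, and put $k=(\mathrm e^\delta-1)/\delta$. Since $z(\xi)\mathrm e^{\delta\xi}$ is nondecreasing, $u\le k$ everywhere, with equality on $[1,L)$. Consider
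$$I=\int_0^Lzy^a[h_b(u)-h_b(1)]\,d\xi,$$
and let first $L\to\infty$ and then $\delta\to0$.

The contribution of $[1,L)$ tends first to
$$\frac{k^a[h_b(k)-h_b(1)]\,\mathrm e^{-\delta(1+a)}}{\delta(1+a)},$$
and then to $1/(2(1+a))$, because $k=1+\delta/2+O(\delta^2)$.

On $[0,1)$, we have $z\to1$ and $y\to\xi$ uniformly. The integrand extends continuously to $y=0$, since $a>0$ and $a+b>0$. This contribution therefore tends to
$$\int_0^1\xi^a[h_b(\xi)-h_b(1)]\,d\xi=-\frac1{(1+a)(1+a+b)}.$$
Altogether,
$$I\to\frac1{1+a}\Big(\frac12-\frac1{1+a+b}\Big)>0.$$
Given $\gamma<1$, choose δ and $L$ so that $I>0$ and $k<1/\gamma$. Then (10) holds for some $\beta>1$. Apply Lemma 4 with $\Gamma=\beta/\gamma$.

**Proof of part ii).** Put $V=b(1+a)/(1-b)$, so that $(1+a)/c_b=(1-b)^{1/b}V$. We may assume that this number exceeds one, since $\kappa\le1$. Then $V>1$, and we put $v=1/(V-1)$.

For small $\zeta>0$, take $L=1+\zeta$, with $z=1/\zeta$ on $[0,\zeta)$ and $z=v$ on $[\zeta,L)$. Then $y\le\xi/\zeta+v$ on $[0,\zeta)$, and $y\le1+v$ everywhere. Hence
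$$\int_0^Lzy^a\,d\xi\le\frac{(1+v)^{1+a}}{1+a}+v(1+v)^a=\frac{v(1+v)^a}{1-b}.$$
On $[\zeta,1]$, we have $y=1+v(1-\zeta)$, so
$$\liminf_{\zeta\to0}\int_0^Lzy^au^b\,d\xi\ge v(1+v)^aV^b.$$
Thus (10) holds for small ζ whenever $\beta^b<(1-b)V^b$, that is, whenever $\beta<(1+a)/c_b$. Lemma 4 gives the claim. ∎

### E. Proof of Theorem 4

**Choose the parameters.** The function $\ell(r)=-r^{-1}\log(1-r)$ is strictly increasing, with $\ell(0+)=1$. For $0<r\le1/4$, put
$$r_\pm=r(1\pm r),\qquad\theta=\ell(r)\,r_+/r_-,\qquad M=N/\ell(r).$$
Choose $r$ so small that $\beta\theta^a\ell(r)<1+a$. Then, for large $N$,
$$\beta\Big[4+\theta^a\sum_{k=2}^{N+1}(k/N)^a\Big]<M. \tag{14}$$
Fix any $r$ and $N$ satisfying (14). Constants below do not depend on $t_0$, which will be taken sufficiently large.

Write $X=\max_ix_i$. In a state satisfying
$$\beta\sum_ix_i^a<MX^a, \tag{15}$$
every MaxWeight allocation gives total rate $M$ to classes with $x_i=X$, and nothing to the others. Modify the policy in all other states so that it gives rate $M$ to a longest class. It suffices to show that, with positive probability, the modified system grows linearly and satisfies (15) at all times $t\ge t_0$.

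**Construct the initial state.** For $t<t_0$, put $\sigma(t)=(M/r)\log t$. Serve class $i$ when $\sigma(t)\in[i-1,i)+N\mathbb Z$, at per-flow rate $\sigma'(t)$. For these times, define $X(t)=rt$ by convention. From $t_0$ on, use the modified policy, let $X(t)=\max_ix_i(t)$, and continue σ by $\sigma'=M/X$.

Let $S_i$ be an antiderivative of the per-flow rate offered to class $i$. Write $S_i(u,t)=S_i(t)-S_i(u)$, and define $\sigma(u,t)$ likewise. In both periods,
$$\sum_iS_i'=\sigma'=M/X.$$
A class-$i$ flow that arrived at time $u\le t$ is present at time $t$ exactly when $S_i(u,t)<1$. Since $\sigma((1-r)t_0,t_0)=N$, we have
$$S_i((1-r)t_0,t_0)=1\quad\text{for every }i. \tag{16}$$

Put $\omega(t)=t^{2/3}$. For large $t_0$, the event
$$|A_i(t)-t|\le\omega(t)\quad\text{for all }i\text{ and all }t\ge t_0/2$$
has probability at least $1/2$. We work on this event. The number of class-$i$ arrivals in any interval $(u,v]\subset[t_0/2,t]$ then differs from $v-u$ by at most $2\omega(t)$. In particular, (16) gives $X(t_0)\le rt_0+2\omega(t_0)$.

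Let $D(t)=t-X(t)$. Populations grow only through arrivals, so
$$D(v)\le D(t)+2\omega(t),\qquad t_0\le v\le t. \tag{17}$$
We abbreviate $D=D(t)$ and $\omega=\omega(t)$.

**Prove linear growth.** Let $t_*$ be the infimum of the times $t\ge t_0$ at which $X(t)/t\notin[r_-,r_+]$. Consider any finite $t\in[t_0,t_*]$. We have $r_-u\le X(u)\le r_+u$ for all $u<t$. Also $X(t)\le r_+t+1$, so $D-5\omega\ge t/2$.

Every class has more than $X(t)$ arrivals in $(D-3\omega,t]$. Some of them must have left, so
$$S_i(D-3\omega,t)\ge1\quad\text{for every }i. \tag{18}$$
Summing over $i$ and using $\sigma'(u)\le M/(r_-u)$ gives
$$-\log\Big(1-\frac{X(t)+3\omega}t\Big)\ge r_-\ell(r)>r_-\ell(r_-)=-\log(1-r_-).$$
The strict inequality has a fixed margin. For large $t_0$, it follows that $X(t)>r_-t$, and in particular $D+5\omega<t$.

Every class has fewer than $X(t)$ arrivals in $(D+3\omega,t]$. A class served at time $t$ has $X(t)$ flows, so it holds a flow that arrived no later than $D+3\omega$. Therefore
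$$S_i(D+3\omega,t)<1\quad\text{if class }i\text{ is served at time }t. \tag{19}$$

We claim that
$$S_i(D+5\omega,t)\le1\quad\text{for every }i. \tag{20}$$
If class $i$ is served at a time $v\in[t_0,t]$, then (19) at time $v$ and (17) give $S_i(v)<S_i(D+5\omega)+1$. Letting $v$ approach the supremum of such times proves (20). If there is no such time, (20) follows from (16), because $(1-r)t_0\le D(t_0)+2\omega(t_0)\le D+4\omega$.

Summing (20) and using $\sigma'(u)\ge M/(r_+u)$ gives
$$-\log\Big(1-\frac{X(t)-5\omega}t\Big)\le r_+\ell(r)<r_+\ell(r_+)=-\log(1-r_+).$$
Thus $X(t)<r_+t$ for large $t_0$. If $t_*$ were finite, the two strict bounds at $t_*$ and right-continuity would contradict its definition. Hence $t_*=\infty$. So $r_-t<X(t)<r_+t$ and (18)–(20) hold for all $t\ge t_0$.

**Show that the service order persists.** Summing (18) and (20) gives $\sigma(D+5\omega,t)\le N\le\sigma(D-3\omega,t)$. Since $\sigma'\le C/t$ on $[t/2,t]$,
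$$|\sigma(t',t)-N|\le Ct^{-1/3}\quad\text{whenever }|t'-D|\le5\omega. \tag{21}$$

Suppose class $i$ is served at a time $t\ge t_0$. By (18) and (19), it was also served at some time $t'$ with $|t'-D|\le3\omega$. This time satisfies (21) and $t'\le(1-r_-/2)t$. Repeat the argument until reaching a time below $t_0$. The errors in (21) are dominated by a geometric series, with sum at most $Ct_0^{-1/3}\le1$. Consequently, class $i$ is served only when
$$\sigma(t)\in[i-2,\,i+1]+N\mathbb Z. \tag{22}$$

**Verify the MaxWeight condition.** Fix $t\ge t_0$. Let $k_i\in[0,N)$ be the residue of $\sigma(t)-(i-2)$ modulo $N$. The integer parts of $k_1,\dots,k_N$ are a permutation of $0,\dots,N-1$. Define $t^{(i)}$ by $\sigma(t^{(i)},t)=k_i$. This is the start of the latest window (22) of class $i$.

Suppose $k_i\ge4$. The preceding window of class $i$ ends at a σ-value of at most $\sigma(t)-N-1$. Since $N\le\sigma(D-3\omega,t)\le N+1$, class $i$ receives no service between $D-3\omega$ and $t^{(i)}$. By (18), $S_i(t^{(i)},t)\ge1$. Every class-$i$ flow present at time $t$ therefore arrived after $t^{(i)}$, and
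$$x_i(t)\le t-t^{(i)}+2\omega\le\frac{k_ir_+t}M+2\omega.$$
Dividing by $X(t)\ge r_-t$ gives $x_i(t)/X(t)\le\theta(k_i+1)/N$ for large $t_0$. Each of the four remaining classes has $x_i/X\le1$. By (14),
$$\sum_i\Big(\frac{x_i(t)}{X(t)}\Big)^a\le4+\theta^a\sum_{k=2}^{N+1}(k/N)^a<\frac M\beta.$$
This is (15). On our event, the modified policy thus agrees with MaxWeight forever, and $|x(t)|\ge r_-t$.

Finally, MaxWeight is 1-efficient, and $\mathbf 1\in\kappa\check{\mathcal R}$ for every $\kappa>1/\beta$. Letting $\beta\uparrow1+a$ gives $\kappa(a,1)\le1/(1+a)$. Theorem 2 gives the reverse inequality. ∎
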